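\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Critical Consensus Gain of Distributed Continuous-time Filtering with Modeling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the consensus gain of a standard distributed Kalman--Bucy filter must be for the filter to be stable whatever nominal model it is given. The network is a strongly connected weighted digraph with $N$ nodes. The nominal models are observable and controllable, with total information matrix at most $sI$. First, we prove that the threshold is exactly $sg^*$, where $g^*$ is given by $N+1$ linear matrix inequalities of order $N$ that involve only the graph. For every positive gain below the threshold, we construct an open-loop stable system on which an incorrect, positive definite process noise covariance alone makes the error grow exponentially, although the correctly modeled filter is stable for every gain. Next, we show that $g^*$ is finite if and only if every node has more than half of the average weight in the left null vector of the Laplacian. The one-way failure of a single link can violate this condition. Finally, we give a formula for $g^*$ on undirected graphs. On balanced digraphs we determine it within a factor $O(\log N)$, and within a factor $3$ on vertex-transitive ones.
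\end{abstract}

Sensor networks used for tracking and navigation often have no fusion center. Each node then estimates the state from its own measurements and from the estimates of its neighbors. A consensus gain sets the weight given to the neighbors. It must be large enough for stability, while bandwidth and sampling limit how large it can be.

In continuous time, Olfati-Saber \cite{olfati} added a consensus term to the Kalman--Bucy filter. Battilotti et al.\ \cite{batt} gave a version whose error covariance tends to the centralized one as the gain grows, and Perez-Salesa et al.\ \cite{perez} studied its extension to time-varying systems. Their gain thresholds are stated as sufficient conditions.

The model inside a filter is seldom exact. For one sensor, Fitzgerald \cite{fitz} and Sangsuk-Iam and Bullock \cite{sang} analyzed the divergence caused by incorrect noise covariances. Lyu et al.\ \cite{lyu} carried this study to the filter of \cite{batt} on undirected graphs. Their steady-state analysis assumes a gain above a threshold that depends on the whole nominal model. They prove that a singular nominal process noise covariance can cause divergence at every gain, and they recommend a controllable nominal model as protection. For a mismatched topology they propose to compute the threshold from a lower bound on the algebraic connectivity.

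This paper asks how far such thresholds can be lowered, and what happens below them. The contributions are the following.
\begin{enumerate}
\item For every strongly connected digraph, we find the exact gain above which no observable and controllable nominal model with a given information bound destabilizes the filter (\textbf{Theorem~\ref{thm:exact}}). The lower bound holds even if the plant is stable, every sensor measures the full state, and the only error is in a positive definite process noise covariance.
\item We characterize the strongly connected graphs on which this gain is finite, and give a spectral upper bound that is attained (\textbf{Theorem~\ref{thm:finite}}). For an unweighted undirected network, one-way link failures leave it finite if the failed links have total effective resistance below $\frac12+\frac1{2N}$. This constant is best possible (\textbf{Proposition~\ref{prop:fail}}).
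\item We compute the critical gain on undirected graphs, and bound it from both sides on balanced digraphs (\textbf{Theorem~\ref{thm:bal}}). In one family of digraphs it has order $N^{4/3}$, while the usual Lyapunov function needs order $N^2$.
\end{enumerate}

Several ideas come from earlier work. Lyapunov functions that sum the node errors weighted by the inverse Riccati solution appear in \cite{olfati,perez}, and weighting the nodes by the left null vector is standard for distributed observers \cite{han}. The number $\frac12$ is the classical gain reduction margin of linear-quadratic designs \cite{safonov}. In robust control, scaled LMI tests are known to become exact when the perturbations range over a noncommutative class \cite{ball}. Our converse uses the same kind of separation argument, and then realizes the dual solution as a stable plant with sensors. We also use balanced realizations \cite{moore}, the directed Kirchhoff index \cite{young}, and the lifted ring of \cite{dhn}.

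Section~\ref{sec:problem} states the problem, and Section~\ref{sec:index} defines the critical gain. Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conc} concludes.

\textit{Notations}: The vectors $e_1,\dots,e_N$ form the standard basis of $\mathbb{R}^N$, and $1_N$ is their sum. Put $E_j=e_je_j^T$ and $U_N=1_N1_N^T$. Inequalities between symmetric matrices are in the semidefinite order. Real square matrices $B$ and $G^TBG$, with $G$ invertible, are called congruent; $B$ need not be symmetric. The symbols $\otimes$, $\|\cdot\|$ and $\dagger$ denote the Kronecker product, the Euclidean or spectral norm, and the pseudoinverse. The graph quantities $\cL$, $p$, $D_p$, $\hat\cL$ and $\hat\lambda$ are defined in Appendix~\ref{app:graph}.

\section{Problem Statement}\label{sec:problem}

A network of $N\ge2$ sensors observes the system
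\begin{equation}\label{eq:sys}
\dot x=Ax+\omega,\qquad y_i=C_ix+\nu_i,\qquad i=1,\dots,N,
\end{equation}
with $x\in\mathbb{R}^n$. The noises are zero-mean and white, with intensities $Q\ge0$ and $R_i>0$. They are uncorrelated with each other and with the initial conditions. The filter is built from a nominal model $(A_u,C_{i,u},Q_u,R_{i,u})$ with $Q_u\ge0$ and $R_{i,u}>0$. Define the nominal information matrices
\[
S_i=C_{i,u}^TR_{i,u}^{-1}C_{i,u},\qquad S=\sum_{i=1}^NS_i .
\]

\begin{assumption}\label{as:graph}
The actual communication graph is strongly connected. It may be directed and weighted.
\end{assumption}

\begin{assumption}\label{as:model}
The pair $(A_u,[C_{1,u}^T,\dots,C_{N,u}^T]^T)$ is observable, and $(A_u,Q_u^{1/2})$ is controllable.
\end{assumption}

\begin{assumption}\label{as:info}
$S\le sI_n$, where $s>0$ is given.
\end{assumption}

Some bound like Assumption~\ref{as:info} is needed, since multiplying all nominal covariances by $c$ has the same effect on the filter as multiplying the consensus gain by $c$. We consider two problems.
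\begin{enumerate}
\item Find the threshold above which the consensus gain makes the filter stable for every dimension $n$ and every nominal model satisfying Assumptions~\ref{as:model} and~\ref{as:info}.
\item Determine how this threshold depends on the graph, in particular when links assumed to be bidirectional work in only one direction.
\end{enumerate}

\section{Stability Indices}\label{sec:index}

This section recalls the filter and introduces a number that depends only on the graph.

\subsection{Nominal Distributed Kalman Filter}

Under Assumption~\ref{as:model}, the equation
\begin{equation}\label{eq:ric}
A_uP_u+P_uA_u^T+Q_u-P_uSP_u=0
\end{equation}
has a unique positive definite solution $P_u$. With $K_{i,u}=NP_uC_{i,u}^TR_{i,u}^{-1}$ and consensus gain $\gamma_u$, the filter of \cite{batt,lyu} is
\begin{equation}\label{eq:filter}
\dot{\hat x}_i=A_u\hat x_i+K_{i,u}(y_i-C_{i,u}\hat x_i)+\gamma_uP_u\sum_jw_{ij}(\hat x_j-\hat x_i).
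\end{equation}
It is called stable if the matrix
\begin{equation}\label{eq:Au}
\cA_u=I_N\otimes A_u-N\sum_{j=1}^NE_j\otimes P_uS_j-\gamma_u\cL\otimes P_u
\end{equation}
is Hurwitz. The \emph{ideal filter} is \eqref{eq:filter} built from the actual parameters, on the same graph.

Let $\Sigma_e(t)$ be the second moment of the stacked errors $x-\hat x_i$. If $A=A_u$ and $C_i=C_{i,u}$ for all $i$, then
\begin{equation}\label{eq:Se}
\dot\Sigma_e=\cA_u\Sigma_e+\Sigma_e\cA_u^T+\Xi,\qquad
\Xi=U_N\otimes Q+\sum_{j=1}^NE_j\otimes K_{j,u}R_jK_{j,u}^T .
\end{equation}
The nominal performance index $\Sigma_u(t)$ solves the same equation with $\Xi$ replaced by its nominal value
\[
\Xi_u=U_N\otimes Q_u+N^2\sum_{j=1}^NE_j\otimes P_uS_jP_u .
\]
When $\cA_u$ is Hurwitz, their limits are denoted by $\bar\Sigma_e$ and $\bar\Sigma_u$.

For an undirected graph with algebraic connectivity $\lambda_{N-1}$, the threshold printed in \cite[Proposition~2]{lyu} can be written, using \eqref{eq:ric}, as
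\begin{equation}\label{eq:old}
\bar\gamma=\frac{\|S-\tilde Q\|+4N^2\|(S+\tilde Q)^{-1}\|\,\|S\|}{\lambda_{N-1}},\qquad \tilde Q=P_u^{-1}Q_uP_u^{-1}.
\end{equation}
It is quoted here only for comparison.

\subsection{Critical Consensus Gain}

For $g>0$, define the $N\times N$ matrices
\[
M_0=g\cL,\qquad M_j=g\cL+NE_j-\tfrac12I_N,\quad j=1,\dots,N .
\]
We call $g$ \emph{feasible} if some $X>0$ satisfies
\begin{equation}\label{eq:lmi}
\Psi_j(g):=XM_j+M_j^TX\ge0,\qquad j=0,1,\dots,N .
\end{equation}
The \emph{critical gain} $g^*$ is the infimum of the feasible values, with $g^*=\infty$ if there are none. For fixed $X$ and $g>g'>0$,
\begin{equation}\label{eq:mono}
\Psi_j(g)=\Psi_j(g')+\frac{g-g'}{g'}\Psi_0(g').
\end{equation}
Hence every $g>g^*$ is feasible, and $g^*$ can be found by bisection.

\begin{proposition}\label{prop:lmi}
Suppose that Assumption~\ref{as:graph} holds, and let $g>0$.
\begin{enumerate}
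\item If $g$ is not feasible, there are $Z_0,\dots,Z_N>0$ with
\begin{equation}\label{eq:dual}
\sum_{j=0}^N(M_jZ_j+Z_jM_j^T)<0 .
\end{equation}
\item If $X>0$ satisfies \eqref{eq:lmi}, then $X1_N$ is a positive multiple of $p$, the kernel of $\Psi_0$ is spanned by $1_N$, and $p_j>\frac12$ for all $j$.
\item If $g>g^*$, then $X$ can be chosen with $\Psi_j>0$ for $j=1,\dots,N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1: Consider the bilinear function
\[
\sum_{j=0}^N\Tr(Z_j\Psi_j)=\Tr\Big(X\sum_{j=0}^N(M_jZ_j+Z_jM_j^T)\Big).
\]
Maximize it over $X\ge0$ with $\Tr X=1$, and minimize it over $Z_j\ge0$ with $\sum_j\Tr Z_j=1$. Both sets are compact and convex, so the minimax theorem applies. If the value is negative, a minimizer satisfies \eqref{eq:dual}. Adding a small multiple of $I_N$ makes each $Z_j$ positive definite.

Otherwise, some nonzero $X\ge0$ satisfies \eqref{eq:lmi}. We show that $X>0$, which contradicts infeasibility. If $Xz=0$, then $z^T\Psi_jz=0$, so $0=\Psi_jz=XM_jz$. Thus $\ker X$ is invariant under every $M_j$, and hence under $\cL$ and every $E_j$. If it is nontrivial, it contains some $e_j$. It then contains $E_i\cL e_j=-w_{ij}e_i$ for all $i\ne j$. Strong connectivity gives $X=0$, which is excluded.

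Item 2: Since $1_N^T\Psi_01_N=0$, we have $0=\Psi_01_N=g\cL^TX1_N$. So $X1_N$ is a multiple of $p$, and the multiple is positive because $1_N^TX1_N>0$. Scale $X$ so that $X1_N=p$. A kernel of $\Psi_0$ of dimension two or more would contain some $z\ne0$ with $z_1=0$. This would give $z^T\Psi_1z=-z^TXz<0$.

For $j\ge1$, we have $1_N^T\Psi_j1_N=N(2p_j-1)\ge0$. Equality would force $\Psi_j1_N=0$. But the $j$th entry of $\Psi_j1_N$ is $NX_{jj}+(N-1)p_j>0$.

Item 3: Take $X$ satisfying \eqref{eq:lmi} at some $g'<g$. Both terms in \eqref{eq:mono} are positive semidefinite. By Item 2, the kernel of the second is spanned by $1_N$, and the first is positive on $1_N$ when $j\ge1$.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}

We first show that $sg^*$ is the exact threshold. We then study when it is finite and how large it is.

\subsection{Divergence Analysis}

\begin{theorem}\label{thm:exact}
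Consider the system \eqref{eq:sys} and the filter \eqref{eq:filter} under Assumption~\ref{as:graph}.
\begin{enumerate}
\item Let $\gamma_u>sg^*$. There is an $N\times N$ matrix $Y>0$, depending only on $\cL$ and $\gamma_u/s$, such that for every $n$ and every nominal model satisfying Assumptions~\ref{as:model} and~\ref{as:info}, $\cA_u$ is Hurwitz and
\[
\bar\Sigma_u\le Y\otimes P_u .
\]
If also $A=A_u$, $C_i=C_{i,u}$, $Q\le\beta Q_u$ and $R_i\le\beta R_{i,u}$ for all $i$, then $\bar\Sigma_e\le\beta\,Y\otimes P_u$.
\item Let $0<\gamma_u<sg^*$. There are a system of dimension $n\le3N$ and a nominal model satisfying Assumptions~\ref{as:model} and~\ref{as:info} such that:
\begin{enumerate}
\item $A$ is Hurwitz, and every $C_i$ is square and invertible;
\item the only modeling error is in the process noise covariance, and $Q>Q_u>0$;
\item the ideal filter is stable for every consensus gain $\gamma\ge0$;
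\item $\Tr\Sigma_e(t)$ grows exponentially, for every $\Sigma_e(0)\ge0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $g=\gamma_u/s$.

Item 1: Take $X$ from Proposition~\ref{prop:lmi}(3). Set $Y=cX^{-1}$ and
\[
\Phi_j=M_jY+YM_j^T=cX^{-1}\Psi_jX^{-1}.
\]
Choose $c$ so large that $Y\ge U_N$ and $\Phi_j\ge N^2I_N$ for $j\ge1$. By Proposition~\ref{prop:lmi}(2), $\Phi_0\ge0$ has kernel spanned by $p$.

With $S_0=sI_n-S\ge0$, equation \eqref{eq:Au} reads
\[
\cA_u=I_N\otimes\big(A_u-\tfrac12P_uS\big)-\sum_{j=0}^NM_j\otimes P_uS_j .
\]
Together with \eqref{eq:ric}, this gives
\begin{equation}\label{eq:key}
\cA_u(Y\otimes P_u)+(Y\otimes P_u)\cA_u^T=-Y\otimes Q_u-\sum_{j=0}^N\Phi_j\otimes P_uS_jP_u\le-\Xi_u .
\end{equation}

Suppose that $\cA_u^Tv=\lambda v$ with $\operatorname{Re}\lambda\ge0$ and $v\ne0$. Let $v_1,\dots,v_N\in\mathbb{C}^n$ be the blocks of $v$. The left side of \eqref{eq:key} is nonnegative on $v$, so every term in the middle vanishes on $v$. Hence $Q_uv_i=0$ and $S_jP_uv_i=0$ for all $i,j\ge1$. Then $S_0P_uv_i=sP_uv_i$, and the term $j=0$ gives $v^*(\Phi_0\otimes P_u^2)v=0$. Thus $v=p\otimes z$ for some $z\ne0$. Since $\cL^Tp=0$, we obtain $A_u^Tz=\lambda z$ and $Q_uz=0$. This contradicts controllability, so $\cA_u$ is Hurwitz.

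Both covariance bounds now follow from \eqref{eq:key} by comparison of Lyapunov equations. For the second, note that $\Xi\le\beta\Xi_u$.

Item 2: Here $g$ is not feasible. Take $Z_0,\dots,Z_N>0$ satisfying \eqref{eq:dual}. The construction has four steps.

\emph{Step 1: the sensors.} Define
\[
Z=\sum_{j=0}^NZ_j,\qquad \Theta=g\cL Z+N\sum_{j=1}^NE_jZ_j .
\]
Then \eqref{eq:dual} says that $\Theta+\Theta^T<\sum_{j\ge1}Z_j$.

Replacing $Z_j$ by $Z_j+tE_j$ for all $j\ge1$ adds $t(g\cL+NI_N)$ to $\Theta$. The matrix $g\cL+NI_N$ is strictly diagonally dominant, so its leading principal minors are nonzero. The leading principal minors of the new $\Theta$ are therefore nonzero polynomials in $t$. Choosing a suitable small $t>0$, we may assume that they are all nonzero and that \eqref{eq:dual} still holds.

Let $V=Z^{1/2}$, and put
\[
\tilde S_j=sV^{-1}Z_jV^{-1}>0,\qquad \tilde S=\sum_{j=1}^N\tilde S_j\le sI_N,\qquad \tilde B=-sV^{-1}\Theta^TV^{-1}.
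\]
Then $\tilde B+\tilde B^T+\tilde S>0$. By the definition of $\Theta$,
\[
V\tilde B^T+N\sum_{j=1}^NE_jV\tilde S_j+\gamma_u\cL V
=s\Big(-\Theta+N\sum_{j=1}^NE_jZ_j+g\cL Z\Big)V^{-1}=0 .
\]
Stacking the rows of $V$ therefore gives a nonzero null vector of
\begin{equation}\label{eq:sing}
I_N\otimes\tilde B+N\sum_{j=1}^NE_j\otimes\tilde S_j+\gamma_u\cL\otimes I_N .
\end{equation}

\emph{Step 2: a stable plant.} The matrix $\tilde B$ is congruent to $-\Theta^T$, whose leading principal minors are nonzero. Apply Lemma~\ref{lem:cong} to obtain $B'$ of order at most $2N$. Put
\[
B=\diag(\tilde B,\epsilon B'),\qquad S_j=\diag\big(\tilde S_j,\tfrac sNI\big)>0,\quad j=1,\dots,N .
\]
These matrices have order $n\le3N$, and $S\le sI_n$. Fix $\epsilon>0$ so small that $B+B^T+S>0$. The lemma gives $P_u>0$ such that all eigenvalues of $P_uB$ equal $1$. Choose $\mu\in(0,1)$ with $B+B^T+S>2\mu P_u^{-1}$, and define
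\begin{gather*}
A=A_u=\mu I_n-P_uB,\qquad C_j=C_{j,u}=S_j^{1/2},\qquad R_j=R_{j,u}=I_n,\\
Q_u=P_u\big(B+B^T+S-2\mu P_u^{-1}\big)P_u>0 .
\end{gather*}
All eigenvalues of $A$ equal $\mu-1<0$. Assumptions~\ref{as:model} and~\ref{as:info} hold, and substitution shows that $P_u$ solves \eqref{eq:ric}.

\emph{Step 3: divergence.} By \eqref{eq:Au},
\[
\cA_u=\mu I-(I_N\otimes P_u)\Big(I_N\otimes B+N\sum_{j=1}^NE_j\otimes S_j+\gamma_u\cL\otimes I_n\Big).
\]
Pad each block of the null vector of \eqref{eq:sing} with zeros. The result is a null vector of the last factor, so $\mu>0$ is an eigenvalue of $\cA_u$. All $K_{j,u}$ are invertible, so $\Xi>0$ whatever $Q$ is. Lemma~\ref{lem:div} gives (d).

\emph{Step 4: the actual covariance.} For $\theta>1$, let
\[
Q=\theta Q_u+(\theta^2-\theta)P_uSP_u>Q_u .
\]
The Riccati solution of the actual model is then $\theta P_u$. Let $\cA$ be the matrix \eqref{eq:Au} of the ideal filter with gain $\gamma$, and let $\Omega=D_p\otimes P_u^{-1}$. We have
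\[
\Omega\cA+\cA^T\Omega=\sum_{j=1}^Np_jE_j\otimes\big(P_u^{-1}A+A^TP_u^{-1}-2\theta NS_j\big)-2\gamma\theta\,\hat\cL\otimes I_n .
\]
Since every $S_j>0$, one sufficiently large $\theta$ makes this negative definite for all $\gamma\ge0$. This proves (c).
\end{proof}

\begin{remark}
The divergence in \cite[Theorem~2]{lyu} comes from an uncontrollable nominal mode on the imaginary axis, and it already occurs with one sensor. With one sensor, Assumption~\ref{as:model} makes the filter stable, so Item~2 describes an effect of the network. There the plant is stable, so even the estimate $\hat x_i=0$ has bounded error. The theorem concerns the worst model, and a particular model may need a smaller gain. It makes no claim at $\gamma_u=sg^*$.
\end{remark}

\begin{remark}
If $A$ is Hurwitz and $\gamma_u>sg^*$, then $\Sigma_e(t)$ also converges under arbitrary errors in $A$ and $C_i$. Indeed, the joint dynamics of the errors and the state are block triangular with diagonal blocks $\cA_u$ and $A$.

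The same $Y$ serves for time-varying models with $S(t)\le sI_n$, when all nodes use one solution $P_u(t)$ of the Riccati differential equation. The computation \eqref{eq:key} then shows that $Y\otimes P_u(t)$ is a supersolution of the equation for $\Sigma_u$. So $\Sigma_u(t)\le Y\otimes P_u(t)$ holds for all $t\ge0$ if it holds at $t=0$.
\end{remark}

\subsection{Effects of a Mismatched Topology}

The filter \eqref{eq:filter} uses the same factor $N$ at every node, which presumes that $p=1_N$. The next theorem shows how much imbalance can be tolerated. Write $p_{\min}=\min_jp_j$.

\begin{theorem}\label{thm:finite}
Suppose that Assumption~\ref{as:graph} holds.
\begin{enumerate}
\item $g^*$ is finite if and only if $p_{\min}>\frac12$. In that case
\begin{equation}\label{eq:spec}
g^*\le\frac{N-\frac12}{(2p_{\min}-1)\,\hat\lambda},
\end{equation}
with equality when $\cL=\hat\lambda(I_N-\frac1N1_Np^T)$.
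\item Suppose that $p_j<\frac12$. Consider the scalar system with $A=p_j$, $C_j=1$, $C_i=0$ for $i\ne j$, and all $R_i=1$. Let the only modeling error be $Q_u=1-2p_j<Q$. Then $\Tr\Sigma_e(t)$ grows exponentially for every $\gamma_u>0$, whereas the ideal filter is stable for all sufficiently large gains.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: Necessity is in Proposition~\ref{prop:lmi}(2). For sufficiency take $X=D_p$, so that $\Psi_0=2g\hat\cL\ge0$. Write $z=a1_N+\delta$ with $p^T\delta=0$, and put $\sigma=\delta^TD_p\delta$. For $j\ge1$,
\begin{align*}
\tfrac12z^T\Psi_jz&=g\,\delta^T\hat\cL\delta-\tfrac12\sigma+Np_j(a+\delta_j)^2-\tfrac12Na^2\\
&\ge\big(g\hat\lambda-\tfrac12\big)\sigma-\frac{Np_j\delta_j^2}{2p_j-1},
\end{align*}
where we minimized over $a$. The Cauchy--Schwarz inequality applied to $p_j\delta_j=-\sum_{i\ne j}p_i\delta_i$ gives $Np_j\delta_j^2\le(N-p_j)\sigma$. Hence
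\begin{equation}\label{eq:chain}
\tfrac12z^T\Psi_jz\ge\Big(g\hat\lambda-\frac{N-\frac12}{2p_j-1}\Big)\sigma ,
\end{equation}
which proves \eqref{eq:spec}.

Now let $\cL=\hat\lambda(I_N-\frac1N1_Np^T)$. Then $D_pM_j$ is symmetric, and \eqref{eq:chain} is an equality for $\delta=e_j-\frac{p_j}N1_N$ and the minimizing $a$. If $g$ is below the bound in \eqref{eq:spec}, then some $D_pM_j$ is not positive semidefinite. That $M_j$ is similar to $D_p^{-1/2}(D_pM_j)D_p^{-1/2}$, so it has a negative eigenvalue. No $X>0$ can then satisfy \eqref{eq:lmi}.

Item 2: Here $P_u=1$ and $\cA_u=p_jI_N-NE_j-\gamma_u\cL$. This matrix is irreducible with nonnegative off-diagonal entries. By the Perron--Frobenius theorem, it has a real eigenvalue $\mu$ with positive right and left eigenvectors. Let $v$ be the right one. Multiplying $\cA_uv=\mu v$ by $p^T$ gives
\[
\mu\,p^Tv=p_j(p^Tv-Nv_j).
\]
Suppose that $\mu\le0$. Then $v_j$ is at least the weighted mean $p^Tv/N$, so the smallest entry of $v$ is attained at some $k\ne j$. There $(\cL v)_k\le0$, and row $k$ gives $\mu v_k\ge p_jv_k>0$, a contradiction. Thus $\mu>0$. The matrix $U_NQ$ is positive on the left eigenvector, so Lemma~\ref{lem:div} applies.

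The ideal filter has Riccati solution $P=p_j+(p_j^2+Q)^{1/2}>1$. Its matrix $\cA$ satisfies
\[
D_p\cA+\cA^TD_p=2p_j(D_p-NPE_j)-2\gamma P\hat\cL .
\]
On $1_N$, which spans $\ker\hat\cL$, the first term equals $2p_jN(1-P)<0$. By Finsler's lemma, the sum is negative definite for all large $\gamma$.
\end{proof}

\begin{remark}\label{rem:spec}
For undirected graphs, \eqref{eq:spec} gives the stability condition
\[
\gamma_u>\frac{(N-\frac12)\,s}{\lambda_{N-1}},
\]
which involves neither $A_u$ nor $Q_u$. The complete graph shows that the factor $N-\frac12$ cannot be lowered. This is the sharp form of the rule in \cite[Remark~6]{lyu}.

To compare it with \eqref{eq:old}, let $\|S\|=s=1$ and $t=\|S+\tilde Q\|$. Then $\bar\gamma\lambda_{N-1}\ge t-2+4N^2/t\ge4N-2$. So \eqref{eq:old} is at least four times larger, and larger by a factor of order $N$ if $t$ is bounded. For other values of $\|S\|$, \eqref{eq:old} can fail to be sufficient; see Case~1 below.
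\end{remark}

No rule based on connectivity alone covers links that lose one direction. Effective resistance gives one that does.

\begin{proposition}\label{prop:fail}
Take a connected, unweighted, undirected graph on $N\ge3$ nodes, and delete one direction of each link in a nonempty set. Let $\rho$ be the sum of the effective resistances of these links in the original graph. If
\[
\rho<\frac12+\frac1{2N},
\]
then the resulting graph is strongly connected and $g^*<\infty$. For every $N\ge3$, there is an example with one failed link and $\rho=\frac12+\frac1{2N}$ that is strongly connected and has $g^*=\infty$.
\end{proposition}

\begin{proof}
Let $\cL_0$ be the original Laplacian. Write $\ell=(i,k)$ if node $i$ no longer receives from node $k$. Then $\cL=\cL_0-\sum_\ell e_i(e_i-e_k)^T$. Let $p$ be any nonnegative vector with $p^T\cL=0$ and $1_N^Tp=N$. It satisfies $\cL_0p=\sum_\ell p_i(e_i-e_k)$, and so
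\[
p=1_N+\sum_{\ell=(i,k)}p_i\phi^\ell,\qquad \phi^\ell=\cL_0^\dagger(e_i-e_k).
\]
The entries of $\phi^\ell$ sum to zero. By the maximum principle, the largest is $\phi^\ell_i$ and the smallest is $\phi^\ell_k$. Their difference is the effective resistance of $\ell$. Moreover,
\[
N\phi_i^\ell=\sum_{a=1}^N(\phi_i^\ell-\phi_a^\ell)\ge(\cL_0\phi^\ell)_i=1 .
\]
Hence $\tau=\sum_\ell\phi_i^\ell$ satisfies $1/N\le\tau\le\rho<1$. The largest entry of $p$ obeys $p_{\max}\le1+\tau p_{\max}$. Therefore
\[
p_{\min}\ge1-(\rho-\tau)p_{\max}\ge\frac{1-\rho}{1-\tau}\ge\frac{1-\rho}{1-1/N}>\frac12 .
\]
Every such $p$ is thus positive, so the graph is strongly connected. Theorem~\ref{thm:finite} gives $g^*<\infty$.

For sharpness, take a clique on $m=N-1$ nodes, and join an extra node $k$ to two of them, $i$ and $i'$. The link between $i$ and $k$ is in parallel with a resistance $1+2/m$. Its effective resistance is $(m+2)/(2m+2)=\frac12+\frac1{2N}$. Let $i$ stop receiving from $k$. The graph remains strongly connected. Substitution in $p^T\cL=0$ confirms that
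\[
p_k=\tfrac12,\qquad p_i=1+\tfrac1m,\qquad p_{i'}=1,\qquad p_a=1+\tfrac1{2m}\ \text{ otherwise}.
\]
Hence $g^*=\infty$ by Theorem~\ref{thm:finite}.
\end{proof}

\begin{remark}
On an undirected ring, let node $N$ stop receiving from node $1$. Then $p_a=2a/(N+1)$. For $N\ge4$, Theorem~\ref{thm:finite}(2) gives a model whose filter diverges at every positive gain. If $p$ is known, multiplying the consensus term of node $i$ by $p_i$ makes the graph balanced and restores a finite threshold.
\end{remark}

\subsection{Bounds of the Critical Gain}

Let the graph be balanced. Choose $\Gamma\in\mathbb{R}^{N\times(N-1)}$ with orthonormal columns orthogonal to $1_N$. Put $\xi_j=\Gamma^Te_j$ and $L=\Gamma^T\cL\Gamma$, so that $\sum_j\xi_j\xi_j^T=I$. Under Assumption~\ref{as:graph} we have $L+L^T>0$. Define $W_c,W_o>0$ by
\[
LW_c+W_cL^T=I,\qquad L^TW_o+W_oL=I ,
\]
and set
\[
h_j=N\xi_j^T(W_c+W_o)\xi_j,\qquad h_{\max}=\max_jh_j,\qquad \bar h=\frac1N\sum_jh_j .
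\]
Both $\Tr W_c$ and $\Tr W_o$ equal $\int_0^\infty\|e^{-tL}\|_F^2\,dt$, so $\bar h=2\Tr W_c$. In the terms of \cite{young}, $N\bar h$ is the Kirchhoff index of the digraph.

\begin{theorem}\label{thm:bal}
Suppose that Assumption~\ref{as:graph} holds and the graph is balanced.
\begin{enumerate}
\item The critical gain satisfies
\[
\max\Big\{\frac{\bar h}2,\ \frac{h_{\max}}{4+\ln N}\Big\}\le g^*\le h_{\max}+\frac{\bar h}2 .
\]
In particular, $\frac12\bar h\le g^*\le\frac32\bar h$ if the graph is vertex-transitive.
\item If the graph is undirected, $g^*$ is the unique solution $g>1/(2\lambda_{N-1})$ of
\begin{equation}\label{eq:und}
\max_j\ N\xi_j^T\big(gL-\tfrac12I\big)^{-1}\xi_j=1 .
\end{equation}
In this case $h_j=N[\cL^\dagger]_{jj}$ and $h_{\max}\le g^*\le h_{\max}+1/(2\lambda_{N-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lmi}(2), it suffices to consider $X=\frac1NU_N+\Gamma\tilde X\Gamma^T$ with $\tilde X>0$. Let $z=a1_N+\Gamma\delta$, $b=\xi_j^T\delta$ and $c=\xi_j^T\tilde X\delta$. For $j\ge1$,
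\[
z^T\Psi_jz=\delta^T\big(g(\tilde XL+L^T\tilde X)-\tilde X\big)\delta+N\big((a+b+c)^2-b^2-c^2\big).
\]
Minimizing over $a$ shows that $g$ is feasible if and only if some $\tilde X>0$ satisfies
\begin{equation}\label{eq:red}
g(\tilde XL+L^T\tilde X)\ge\tilde X+N\xi_j\xi_j^T+N\tilde X\xi_j\xi_j^T\tilde X,\qquad j=1,\dots,N .
\end{equation}
The condition $\Psi_0\ge0$ is implied by \eqref{eq:red}.

Item 1, upper bound: Choose a balancing transformation \cite{moore}, that is, an invertible $J$ with
\[
JW_cJ^T=J^{-T}W_oJ^{-1}=\Lambda
\]
diagonal and positive. Let $F=JLJ^{-1}$. The two Lyapunov equations become $F\Lambda+\Lambda F^T=JJ^T$ and $F^T\Lambda+\Lambda F=(JJ^T)^{-1}$. Adding them, we find that $G=F+F^T-\Lambda^{-1}$ satisfies
\[
G\Lambda+\Lambda G=JJ^T+(JJ^T)^{-1}-2I\ge0 .
\]
Testing this on the eigenvectors of $G$ gives $G\ge0$. With $\tilde X=J^TJ$, it follows that
\[
\tilde XL+L^T\tilde X\ge J^T\Lambda^{-1}J=W_c^{-1}=\tilde XW_o^{-1}\tilde X .
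\]
For $W>0$ one has $\xi\xi^T\le(\xi^TW\xi)W^{-1}$. Also $\tilde X\le\|\Lambda\|W_c^{-1}$. So the right side of \eqref{eq:red} is at most $(\|\Lambda\|+h_j)W_c^{-1}$. Finally, $\|\Lambda\|^2$ is the largest eigenvalue of $W_cW_o$, which is at most $(\bar h/2)^2$. Thus $g=h_{\max}+\bar h/2$ is feasible.

Item 1, first lower bound: Assume \eqref{eq:red}, and write $W=W_c$. Evaluate the $j$th inequality on $W\xi_j$ and sum over $j$. The left side is
\[
2g\Tr(W\tilde XLW)=2g\Tr(\tilde XW)-2g\Tr(W\tilde XWL^T)\le2g\Tr(\tilde XW),
\]
because $L+L^T>0$. By the Cauchy--Schwarz inequality, the right side is at least
\[
N\sum_j(\xi_j^TW\xi_j)^2+N\sum_j(\xi_j^T\tilde XW\xi_j)^2\ge(\Tr W)^2+(\Tr\tilde XW)^2\ge2\Tr W\,\Tr(\tilde XW).
\]
Hence $g\ge\Tr W=\bar h/2$.

Item 1, second lower bound: Assume \eqref{eq:red} and fix $i$. Since the graph is balanced, $\pi(t)=e^{-t\cL}e_i$ is a probability vector, and
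\[
\delta(t):=e^{-tL}\xi_i=\Gamma^T\pi(t)=\sum_j\pi_j(t)\xi_j .
\]
Put $q=\|\delta\|^2\le1$ and $v=\delta^T\tilde X\delta$. Evaluate \eqref{eq:red} on $\delta$, and average over $j$ with the weights $\pi_j$. Jensen's inequality gives
\[
-g\dot v\ge v+Nq^2+Nv^2 .
\]
While $v>1$, we use $\frac{d}{dt}(1/v)\ge N/g$. This phase lasts at most $g/N$, so it contributes at most $g$ to $N\int q\,dt$. Afterwards we use $-g\dot v\ge2Nq\sqrt{v^2+v/N}$. Altogether,
\[
N\xi_i^TW_o\xi_i=N\int_0^\infty q\,dt\le g+\frac g2\int_0^1\frac{dv}{\sqrt{v^2+v/N}}=g\big(1+\operatorname{arsinh}\sqrt N\big).
\]
Multiplying \eqref{eq:red} on both sides by $\tilde X^{-1}$ gives the same inequalities for the reversed graph, with $L^T$ and $\tilde X^{-1}$. So the same bound holds for $W_c$. Therefore $h_i\le g(2+\ln(4N+2))\le g(4+\ln N)$.

On a vertex-transitive graph all $h_j$ are equal, which gives the last claim of Item~1.

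Item 2: Now every $M_j$ is symmetric. Testing \eqref{eq:lmi} on its eigenvectors shows that $M_j\ge0$. So $g$ is feasible if and only if $X=I_N$ works. By \eqref{eq:red}, this means that $gL-\frac12I\ge N\xi_j\xi_j^T$ for all $j$. Averaging over $j$ shows that $gL-\frac12I$ must be positive definite. By a Schur complement, the condition then says that the left side of \eqref{eq:und} is at most $1$. On $g>1/(2\lambda_{N-1})$, that side decreases continuously and strictly from $\infty$ to $0$. This proves the first claim. The bounds follow from $W_c=W_o=\frac12L^{-1}$ and
\[
\Big(g-\frac1{2\lambda_{N-1}}\Big)L\le gL-\tfrac12I\le gL .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

This section treats three cases by direct calculation. The first tests two published thresholds. The second shows that scalar models do not reveal the critical gain of a digraph. The third shows that the matrix $X$ must in general be non-diagonal.

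\medskip
Case 1: Take two nodes joined by a unit link, so that $\lambda_{N-1}=2$. Let $A_u=49$, $C_{1,u}=10$, $C_{2,u}=0$, $R_{i,u}=1$ and $Q_u=2$. Then $P_u=1$ and $s=100$. Theorem~\ref{thm:finite} gives $sg^*=75$.

Formula \eqref{eq:old} gives $\frac12(98+\frac{1600}{102})<57$. The threshold in the arXiv text of \cite[Lemma~2]{perez} gives $s/(2\lambda_{N-1})=25$. However, at $\gamma_u=60$,
\[
\cA_u=\begin{bmatrix}-211&60\\60&-11\end{bmatrix},\qquad \det\cA_u=-1279<0 ,
\]
and the filter is unstable. So neither formula is sufficient as printed. Formula \eqref{eq:old} does not scale correctly with $\|S\|$; this concerns its form in \cite{lyu}, and we make no claim about the original in \cite{batt}. The proof in \cite{perez} omits the coupling between the average error and the disagreement. The condition in Remark~\ref{rem:spec} can replace both.

\medskip
Case 2: Take the directed ring with unit weights. Its Laplacian is normal, so
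\[
\bar h=\sum_{k=1}^{N-1}\frac1{1-\cos(2\pi k/N)}=\frac{N^2-1}6,\qquad \frac{N^2-1}{12}\le g^*\le\frac{N^2-1}4 .
\]
In contrast, every scalar model satisfying Assumptions~\ref{as:model} and~\ref{as:info} is stable for $\gamma_u\ge sN$.

To see this, put $u=S/(2\gamma_u)\in(0,\frac1{2N}]$. Equation \eqref{eq:ric} gives $A_u/(\gamma_uP_u)<u$. An eigenvalue $\lambda$ of $\cA_u/(\gamma_uP_u)$ satisfies
\[
\prod_{j=1}^N\Big(\lambda+1-\frac{A_u}{\gamma_uP_u}+\frac{NS_j}{\gamma_u}\Big)=1 .
\]
If $\operatorname{Re}\lambda\ge0$, the modulus of this product is at least
\[
(1-u)^{N-1}(1-u+2Nu)\ge\big(1-(N-1)u\big)\big(1+(2N-1)u\big)>1,
\]
a contradiction. Testing the gain on scalar models thus underestimates it by a factor of order at least $N$.

\medskip
Case 3: Take two directed rings of $m\ge3$ nodes with unit weights and opposite orientations. Join corresponding nodes by undirected links of weight $\epsilon=m^{-2/3}$, as in the lifted chain of \cite{dhn}. The graph has $N=2m$ nodes and is balanced and vertex-transitive.

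Put $a_k=1-\cos(2\pi k/m)$, $b_k=\sin(2\pi k/m)$ and $c_k=a_k+\epsilon$. The discrete Fourier transform splits $\cL$ into the blocks
\[
\begin{bmatrix}c_k-\mathrm{i}b_k&-\epsilon\\-\epsilon&c_k+\mathrm{i}b_k\end{bmatrix},\qquad k=0,\dots,m-1 .
\]
For $k\ne0$, the Lyapunov equation of the block has a solution with equal diagonal entries $w$ and upper right entry $z=\epsilon w/(c_k-\mathrm{i}b_k)$, where $2c_kw-2\epsilon\operatorname{Re}z=1$. Using $c_k^2+b_k^2-\epsilon^2=2a_k(1+\epsilon)$, we obtain
\[
\Tr W_c=\frac1{4\epsilon}+\sum_{k=1}^{m-1}\Big(\frac1{a_k+\epsilon}+\frac{\epsilon^2}{2a_k(a_k+\epsilon)(1+\epsilon)}\Big).
\]
Since $a_k$ has order $(\min\{k,m-k\}/m)^2$, the first terms of the sum add up to order $m/\sqrt\epsilon=m^{4/3}$. The second terms add up to at most $\epsilon(m^2-1)/12$. By Theorem~\ref{thm:bal}, $g^*$ has order exactly $N^{4/3}$.

By Proposition~\ref{prop:lmi}(2), a diagonal solution $X$ of \eqref{eq:lmi} must be a multiple of $I_N$. It then sees only $\frac12(\cL+\cL^T)$, which has the eigenvalue $a_1$. By \eqref{eq:red}, it requires $g\ge1/(2a_1)$, which has order $N^2$.

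\section{Conclusions}\label{sec:conc}

For strongly connected networks, and observable and controllable nominal models with bounded information, we have found the exact consensus gain threshold for stability under all such models. Above it, the nominal performance index is within a model-independent factor of the nominal centralized covariance. Below it, an incorrect positive definite process noise covariance can make the filter diverge on a stable plant. The threshold is finite exactly when $p_{\min}>\frac12$, and on balanced graphs it is governed by the Gramians of the consensus dynamics. We leave open whether the logarithm in Theorem~\ref{thm:bal} is needed, and how the threshold depends on a prescribed state dimension below $3N$.

\appendix

\section{Graph Theory}\label{app:graph}

The weight $w_{ij}\ge0$ is positive when node $i$ receives the estimate of node $j$, and $w_{ii}=0$. The Laplacian $\cL$ has off-diagonal entries $-w_{ij}$ and zero row sums.

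If the graph is strongly connected, there is a unique vector $p$ with $p^T\cL=0$ and $1_N^Tp=N$, and its entries are positive. If it is not, some strongly connected component receives from no outside node. This component supports a nonnegative left null vector, which has a zero entry. The graph is balanced if $1_N^T\cL=0$. It is vertex-transitive if weight-preserving permutations can map any node to any other.

For a strongly connected graph, put $D_p=\diag(p)$ and $\hat\cL=\frac12(D_p\cL+\cL^TD_p)$. This is the Laplacian of a connected undirected graph. Let
\[
\hat\lambda=\min\{\delta^T\hat\cL\delta:\ p^T\delta=0,\ \delta^TD_p\delta=1\}>0 .
\]
For an undirected graph, $\hat\lambda$ is the algebraic connectivity $\lambda_{N-1}$, and the effective resistance between $i$ and $k$ is $(e_i-e_k)^T\cL^\dagger(e_i-e_k)$.

\section{Supporting Lemmas}

\begin{lemma}\label{lem:cong}
Let $\tilde B\in\mathbb{R}^{N\times N}$ be congruent to a matrix whose leading principal minors are nonzero. There is a real square matrix $B'$ of order at most $2N$, possibly empty, with the following property. For every $\epsilon>0$ there is $P>0$ such that all eigenvalues of $P\diag(\tilde B,\epsilon B')$ equal $1$.
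\end{lemma}

\begin{proof}
A matrix with nonzero leading principal minors factors as $F_1F_2$, with $F_1$ lower triangular and $F_2$ upper triangular, both invertible. It is congruent to the upper triangular matrix $F_2F_1^{-T}$. After a diagonal scaling, $\tilde B$ is therefore congruent to an upper triangular matrix with diagonal entries $\pm1$. Let $k$ of them be $-1$.

Consider
\[
H=\begin{bmatrix}1&4&4\\0&1&4\\0&0&1\end{bmatrix},\qquad z=\begin{bmatrix}1\\-1\\1\end{bmatrix}.
\]
We have $Hz=H^Tz=(1,3,1)^T$ and $z^THz=-1$. Complete $z$ to a basis by two vectors orthogonal to $Hz$. This shows that $H$ is congruent to $\diag(-1,H')$ for some $2\times2$ matrix $H'$.

Take $B'=I_k\otimes H'$ and $B=\diag(\tilde B,\epsilon B')$. Remove $\epsilon$ by scaling, triangularize $\tilde B$, and move one copy of $H'$ directly after each diagonal entry $-1$. This congruence makes $B$ block upper triangular, with diagonal blocks $1$ and $\diag(-1,H')$. A block diagonal congruence keeps this form and turns the latter blocks into $H$. So $G^TBG$ is upper triangular with unit diagonal for some invertible $G$. With $P=GG^T$, the matrix $PB=G(G^TBG)G^{-1}$ has all eigenvalues equal to $1$.
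\end{proof}

\begin{lemma}\label{lem:div}
In \eqref{eq:Se}, suppose that $\cA_u^Tv=\mu v$ for a real unit vector $v$, with $\mu>0$ and $c=v^T\Xi v>0$. Then $\Tr\Sigma_e(t)\ge c(e^{2\mu t}-1)/(2\mu)$ for every $\Sigma_e(0)\ge0$.
\end{lemma}

\begin{proof}
The function $\sigma=v^T\Sigma_ev\le\Tr\Sigma_e$ satisfies $\dot\sigma=2\mu\sigma+c$ and $\sigma(0)\ge0$.
\end{proof}

\end{document}
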